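\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\R{\mathbb{R}}
\def\argmin{\mathop{\rm argmin}}
\def\cT{\mathcal{T}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\O{\Omega}
\title[Derivative Constraints and a Small Control Cost]
{Sharp Error Bounds for a One Dimensional Optimal Control Problem with
Pointwise Derivative Constraints and a Small Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $C^1$ finite element methods on uniform meshes for a one dimensional
elliptic optimal control problem with a pointwise bound on the derivative of
the state and a control cost $\beta\le1$. The cubic Hermite method of Brenner,
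Sung and Wollner imposes the bound at the grid points. We prove that its energy
error has the exact order $\min(1,h/\sqrt\beta)$ for small $h$ and $\beta$
whenever the desired state lies outside the $L_2$ closure of the feasible set.
If $h\to0$ and $12\beta/h^2\to\gamma<\infty$, the method solves a different
problem in the limit, where the bound is replaced by a quadratic penalty with
weight $\gamma$. We also consider any degree $k\ge3$ and any finite symmetric
set of constraint points that includes the endpoints of the elements.
Convergence is uniform in $\beta$ and in bounded data if and only if there are
at least $k$ points in each element and they carry a quadrature rule with
positive weights that is exact to degree $k-1$. The exact uniform order is then
$h^{1/4}$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and the inner product of
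$L_2(I)$, where $I=(-1,1)$. We minimize
$\frac12(\|y-y_d\|^2+\beta\|u\|^2)$ over the pairs
$(y,u)\in H^1_0(I)\times L_2(I)$ that satisfy $-y''=u+f$ and $y'\le\psi$.
After the control is eliminated, the optimal state is given by
\begin{equation}\label{eq:OCP}
 \bar y=\argmin_{y\in K}J(y),\qquad
 J(y)=\frac12\big(\|y-y_d\|^2+\beta\|y''+f\|^2\big),
\end{equation}
where $K=\{y\in H^2(I)\cap H^1_0(I):\,y'\le\psi\text{ on }I\}$.
The closure of $K$ in $L_2(I)$ is denoted by $\overline K$.
Our standing assumptions are
\begin{equation}\label{eq:Data}
\begin{gathered}
 0<\beta\le1,\quad y_d\in L_2(I),\quad f\in H^1(I),\quad\psi\in H^2(I),\\
 m=\int_I\psi\,dx>0.
\end{gathered}
\end{equation}

Let $\cT_h$ be a uniform partition of $[-1,1]$ into closed elements of length
$h\le1$. For $k\ge3$, let $W_h$ be the space of continuous piecewise
polynomials of degree at most $k-1$, and let
$V_h=\{y\in H^1_0(I):\,y'\in W_h\}$. We fix a finite set $S\subset[0,1]$ that
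contains $0$ and $1$ and is symmetric about $\frac12$. The union of its affine
copies in the elements is $S_h$. The discrete state is
\begin{equation}\label{eq:Discrete}
 \bar y_h=\argmin_{y_h\in K_h}J(y_h),\qquad
 K_h=\{y_h\in V_h:\,y_h'\le Q_h\psi\text{ on }S_h\},
\end{equation}
where $Q_hv$ is the piecewise quadratic function that has the same values as
$v$ at the grid points and the same means as $v$ on the elements. The controls
are $\bar u=-(\bar y''+f)$ and $\bar u_h=-(\bar y_h''+f)$. We measure the error
in the energy norm of the form $a(y,z)=(y,z)+\beta(y'',z'')$, so that
\begin{equation*}
 \|\bar y-\bar y_h\|_a^2=\|\bar y-\bar y_h\|^2+\beta\|\bar u-\bar u_h\|^2.
\end{equation*}

\begin{remark}\label{rem:BSW}\rm
The choice $k=3$, $S=\{0,1\}$ is the method of Brenner, Sung and Wollner
\cite{BSW1,BSW2}. They proved in \cite{BSW2} that $\bar y\in H^3(I)$ and
$\|\bar y-\bar y_h\|_a=O(h)$ for fixed $\beta$ and data as in \eqref{eq:Data}.
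The dependence on $\beta$ was not studied there, and the computations were
carried out with $\beta=1$.
\end{remark}

We will determine how this estimate depends on $\beta$, and how far it can be
improved by changing $k$ and $S$. The answers depend on whether there is a
quadrature rule
\begin{equation}\label{eq:Rule}
 \int_0^1b\,dt=\sum_{s\in S}w_sb(s)\qquad\forall\,b\in P_{k-1}
\end{equation}
with weights of the right sign. We distinguish two conditions.
\begin{itemize}
\item[(N)] There is a rule \eqref{eq:Rule} with $w_s\ge0$ for all $s\in S$.
\item[(P)] There is a rule \eqref{eq:Rule} with $w_s>0$ for all $s\in S$, and
 $S$ has at least $k$ points.
\end{itemize}
The set $\{0,1\}$ violates (N) for every $k\ge3$. The $k$ Gauss--Lobatto points
satisfy (P). For $k=3$ these are $0$, $\frac12$ and $1$.

Suppose that (N) fails. We show that, for \emph{every} set of data with
$y_d\notin\overline K$,
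\begin{equation}\label{eq:Law}
 \|\bar y-\bar y_h\|_a\approx\min(1,h/\sqrt\beta)
 \qquad\text{for all small $h$ and $\beta$}
\end{equation}
(Theorem~\ref{thm:Lower}). We also identify the limit of $\bar y_h$ when
$h\to0$ and $\beta/h^2$ has a finite limit (Theorem~\ref{thm:Limit}). In this
regime the method in \cite{BSW2} acts as a Moreau--Yosida penalization of the
constraint with the parameter $12\beta/h^2$. In particular, if
$\beta/h^2\to0$, the constraint is lost altogether and $\bar y_h\to y_d$.

Condition (P) is necessary and sufficient for convergence that is uniform in
$\beta$ and in the data, where the norms of the data and $1/m$ are kept
bounded. The exact uniform order is then $h^{1/4}$
(Theorems~\ref{thm:Upper} and~\ref{thm:Uniform}). Finally, if (N) holds and
\begin{equation}\label{eq:Smooth}
 f\in H^2(I),\quad\psi\in H^3(I),\quad(f+\psi')(\pm1)=0,
\end{equation}
the error is $O(h^{3/2}\beta^{-5/14})$ for $h\le\beta^{2/7}$. In the worst case
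over bounded data, no choice of $k$ and $S$ does better
(Theorems~\ref{thm:Smooth} and~\ref{thm:Barrier}). Thus cubic elements with one
extra constraint at each midpoint already attain the best orders in the family
\eqref{eq:Discrete}.

\begin{remark}\label{rem:Literature}\rm
Sufficient conditions on the mesh size for quasi-best approximation
independently of the control cost were obtained in \cite{GKVW} for problems
without state constraints. Estimates that couple the two parameters were derived
in \cite{GLS} for energy regularization, bounds on the state or the control,
and feasible targets. Neither paper treats derivative constraints.
\end{remark}

\begin{remark}\label{rem:Ideas}\rm
Several of our tools come from earlier work. The use of the multiplier in the
error analysis follows \cite{BS,BSW2}. The exponent $3/2$ is familiar from
quadratic elements for the obstacle problem \cite{BHR}, and constraints at
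Gauss--Lobatto points are standard in high order methods for variational
inequalities (cf.\ \cite{KS}). Our feasible interpolant uses the slope limiter
of monotone cubic interpolation \cite{FC,Hyman}. The conversion of a constraint
on a fine set into a penalty is known from the theory of varying obstacles
\cite{CC,AP}.
\end{remark}

In Section~\ref{sec:Regularity} we make the $H^3$ regularity of $\bar y$
explicit in $\beta$. The upper bounds are derived in
Section~\ref{sec:Discrete}, and the lower bounds and the limit problem in
Section~\ref{sec:Lower}. Section~\ref{sec:Conclusions} shows that the loss of
the constraint also occurs in two and three dimensions.

Unless stated otherwise, $C$ depends only on $k$, $S$ and upper bounds for
$\|y_d\|$, $\|f\|_{H^1(I)}$, $\|\psi\|_{H^2(I)}$ and $1/m$. We write
$\|\cdot\|_D$ for the norm of $L_2(D)$, and $v_\pm=\max(\pm v,0)$.

\section{Regularity with Explicit Dependence on $\beta$}\label{sec:Regularity}
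It is convenient to work with the functions
\begin{equation*}
 q=\psi-\bar y'\quad\text{and}\quad F=f+\psi'.
\end{equation*}
Note that $q\ge0$, $\|q\|_{L_1(I)}=m$ and $\bar u=q'-F$.

\subsection{The Karush--Kuhn--Tucker Conditions}\label{subsec:KKT}
The following facts are \cite[Corollary~2.2, Theorem~2.4 and
(2.28)--(2.30)]{BSW2} in our notation. The function $q$ belongs to $H^2(I)$,
and there is a nonnegative measure
\begin{equation*}
 d\mu=\rho\,dx+\mu^-d\delta_{-1}+\mu^+d\delta_1
\end{equation*}
concentrated on $\{q=0\}$ such that
\begin{equation}\label{eq:KKT1}
 a(\bar y,z)-(y_d,z)+\beta(f,z'')=-\int_{[-1,1]}z'\,d\mu
 \qquad\forall\,z\in H^2(I)\cap H^1_0(I).
\end{equation}
Moreover, for a certain primitive $Y\in H^1(I)$ of $\bar y-y_d$,
\begin{equation}\label{eq:KKT2}
 \rho=G-\beta q'',\qquad G=Y+\beta F',\qquad
 \mu^\pm=\pm\beta(q'-F)(\pm1).
\end{equation}
(In \cite{BSW2} the function $Y$ is written as $\beta(\lambda-\Phi)$.)

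We need two consequences. First, almost everywhere,
\begin{equation}\label{eq:Alternative}
 \beta q''=G\ \text{ on }\{q>0\}\quad\text{and}\quad
 q''=0\ \text{ on }\{q=0\}.
\end{equation}
Second,
\begin{equation}\label{eq:Boundary}
 |q'(\pm1)|\le|F(\pm1)|.
\end{equation}
Indeed, if $q(-1)>0$, then $\mu^-=0$ and $q'(-1)=F(-1)$. If $q(-1)=0$, then
$q\ge0$ and $\mu^-\ge0$ give $0\le q'(-1)\le F(-1)$. The other endpoint is
treated in the same way.

\subsection{Estimates for the State and the Multiplier}

\begin{theorem}\label{thm:Regularity}
We have
\begin{equation}\label{eq:qEst}
 \|q\|\le C\beta^{-1/7},\qquad\|q'\|\le C\beta^{-3/7},\qquad
 \|q''\|\le C\beta^{-5/7},
\end{equation}
and
\begin{equation}\label{eq:rhoEst}
 \rho=Y+r,\qquad\text{where}\quad\|Y\|_{H^1(I)}\le C
 \quad\text{and}\quad\|r\|\le C\beta^{2/7}.
\end{equation}
\end{theorem}

\begin{proof}
Let $y_*\in K$ be defined by $y_*'=\psi-m/2$. Then $J(\bar y)\le J(y_*)\le C$,
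and hence $\|\bar y\|_a\le C$. The function $z=\bar y-y_*$ satisfies $z'=m/2$
on $\{q=0\}$. Therefore \eqref{eq:KKT1} gives $\mu([-1,1])\le C$. Integration
of \eqref{eq:KKT2} yields $\int_IY\,dx=\mu([-1,1])$. Since
$\|Y'\|=\|\bar y-y_d\|\le C$, we obtain $\|Y\|_{H^1(I)}\le C$.

By \eqref{eq:Alternative}, integration by parts and \eqref{eq:Boundary},
\begin{align}\label{eq:Energy}
 \beta\|q''\|^2=(G,q'')&=\big[Yq'\big]_{-1}^1-(Y',q')+\beta(F',q'')\\
 &\le C\big(1+\|q'\|+\beta\|q''\|\big).\notag
\end{align}
Since $\|q\|_{L_1(I)}=m\le C$, the Gagliardo--Nirenberg inequalities
\cite{Nirenberg} give
\begin{equation}\label{eq:GN}
 \|q\|\le C(1+\|q''\|^{1/5})\quad\text{and}\quad
 \|q'\|\le C(1+\|q''\|^{3/5}).
\end{equation}
It follows from \eqref{eq:Energy} and \eqref{eq:GN} that either
$\|q''\|\le C$ or $\beta\|q''\|^2\le C\|q''\|^{3/5}$. In both cases
$\|q''\|\le C\beta^{-5/7}$. The other estimates follow from \eqref{eq:GN} and
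$r=\beta(F'-q'')$.
\end{proof}

Let $y^\infty$ be the $L_2$ projection of $y_d$ onto the closed convex set
$\overline K$. For fixed data, the inequalities $J(\bar y)\le J(y)$, $y\in K$,
show that $\|\bar y-y_d\|$ tends to the distance from $y_d$ to $\overline K$ as
$\beta\to0$. Consequently
\begin{equation}\label{eq:ExactLimit}
 \lim_{\beta\to0}\|\bar y-y^\infty\|=0.
\end{equation}

\section{The Discrete Problem}\label{sec:Discrete}
Let $A_h$ be the $L_2$ projection onto piecewise constant functions. The
function $(Q_hv)'$ is the $L_2$ projection of $v'$ onto discontinuous piecewise
linear functions. Hence
\begin{equation}\label{eq:Qh}
 \|(Q_hv)'\|\le\|v'\|\quad\text{and}\quad
 \|(v-Q_hv)'\|\le Ch\|v''-A_hv''\|
\end{equation}
for $v\in H^1(I)$ and $v\in H^2(I)$, respectively.

The function in $V_h$ with derivative $Q_h\psi-m/2$ belongs to $K_h$. Thus
\eqref{eq:Discrete} is uniquely solvable, and
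\begin{equation}\label{eq:Stability}
 J(\bar y_h)+\|\bar y_h\|_a+\|\bar y\|_a\le C.
\end{equation}
We set
\begin{equation*}
 e=\bar y-\bar y_h\quad\text{and}\quad q_h=Q_h\psi-\bar y_h'\in W_h,
\end{equation*}
so that $q_h\ge0$ on $S_h$ and $\int_Iq_h\,dx=m$. The optimality condition for
\eqref{eq:Discrete} is
\begin{equation}\label{eq:DVI}
 a(\bar y_h,z_h)-(y_d,z_h)+\beta(f,z_h'')\ge0
 \qquad\text{whenever }\bar y_h+z_h\in K_h.
\end{equation}
Together with \eqref{eq:KKT1}, it gives
\begin{equation}\label{eq:ErrorVI}
 a(e,z_h)+\int_{[-1,1]}z_h'\,d\mu\le0
 \qquad\text{whenever }\bar y_h+z_h\in K_h.
\end{equation}

\subsection{The Constraint Points}\label{subsec:Points}
A polynomial can be nonpositive on $S$ and still have a positive mean. We
measure this effect by the number $\kappa\ge0$ defined by
\begin{equation}\label{eq:kappa}
 \frac1\kappa=\min\Big\{\int_0^1(b')^2dt:\ b\in P_{k-1},\
 b\le0\text{ on }S,\ \int_0^1b\,dt=1\Big\},
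\end{equation}
with $\kappa=0$ if there is no such $b$. By the Farkas lemma
\cite[Chapter~7]{Schrijver},
\begin{equation*}
 \kappa=0\quad\text{if and only if (N) holds.}
\end{equation*}
If admissible polynomials exist, the minimum is positive and is attained at a
unique $b_*$, because the functional is coercive and strictly convex on
polynomials with mean one. Uniqueness and the symmetry of $S$ imply
$b_*(0)=b_*(1)$. In either case, scaling gives
\begin{equation}\label{eq:Leak}
 \|(A_hq_h)_-\|_T\le\sqrt\kappa\,h\|q_h'\|_T\qquad\forall\,T\in\cT_h.
\end{equation}

\begin{remark}\label{rem:Twelve}\rm
If $S=\{0,1\}$, then $\kappa=1/12$ and $b_*=6t(1-t)$ for every $k\ge3$. This
follows from the Cauchy--Schwarz inequality and the identity
\begin{equation*}
 \int_0^1b\,dt=\frac{b(0)+b(1)}2+\int_0^1\Big(\frac12-t\Big)b'\,dt.
\end{equation*}
\end{remark}

\subsection{A Feasible Interpolant}\label{subsec:Interpolant}
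For a nonnegative $v\in H^1(I)$, let $v_T$ be its mean on $T$. We define $L_hv$
to be the continuous piecewise quadratic function with $A_hL_hv=A_hv$ whose
value at a grid point $x$ is
\begin{equation*}
 \min\Big\{v(x),\ 3\min_{T\ni x}v_T\Big\}.
\end{equation*}
Let $\cC_h$ be the set of elements that contain a zero of $q'$, and let
\begin{equation}\label{eq:Theta}
 \Theta^2=\sum_{T\in\cC_h}\|q''\|_T^2+\sum_{T\notin\cC_h}\|q''-A_hq''\|_T^2
 +\|\psi''-A_h\psi''\|^2.
\end{equation}

\begin{lemma}\label{lem:Lh}
For every nonnegative $v\in H^1(I)$ we have $L_hv\ge0$ on $[-1,1]$ and
\begin{equation}\label{eq:LhStable}
 \|v-L_hv\|+h\|(L_hv)'\|\le Ch\|v'\|.
\end{equation}
Furthermore,
\begin{equation}\label{eq:LhError}
 \|(q-L_hq)'\|+\|(\psi-Q_h\psi)'\|\le Ch\Theta.
\end{equation}
\end{lemma}

\begin{proof}
In the reference coordinate $t\in[0,1]$ of an element $T$,
\begin{equation*}
 L_hv=d_0(1-t)^2+2(3v_T-d_0-d_1)t(1-t)+d_1t^2,
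\end{equation*}
where $0\le d_0,d_1\le3v_T$. This is nonnegative because
$3v_T-d_0-d_1\ge-\min(d_0,d_1)\ge-\sqrt{d_0d_1}$.

Let $\delta_T$ be the larger value of $(v-3v_T)_+$ at the two endpoints of $T$.
The function $L_hv-Q_hv$ has zero means, and its modulus at a grid point $x$ is
at most $\max_{T\ni x}\delta_T$. Hence
\begin{equation}\label{eq:Defect}
 \|(L_hv-Q_hv)'\|^2\le Ch^{-1}\sum_{T\in\cT_h}\delta_T^2.
\end{equation}
Since $v_T\ge0$, we have $\delta_T\le h^{1/2}\|v'\|_T$. The estimate
\eqref{eq:LhStable} now follows from \eqref{eq:Qh} and the Poincar\'e
inequality on each element.

Next let $v=q$. If $T\in\cC_h$, then
\begin{equation}\label{eq:Critical}
 \|q'\|_T\le h\|q''\|_T,
\end{equation}
and so $\delta_T\le h^{3/2}\|q''\|_T$. If $T\notin\cC_h$, we may assume by
symmetry that $q'>0$ on $T$. Only the right endpoint can then contribute to
$\delta_T$. After scaling $T$ to $[0,1]$, Taylor's formula gives
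\begin{equation*}
 3q_T-q(1)=2q(0)+\frac12q'(0)
 +\int_0^1\Big[\frac32(1-t)^2-(1-t)\Big]q''(t)\,dt.
\end{equation*}
The first two terms are nonnegative, and the kernel has mean zero. Therefore
$\delta_T\le Ch^{3/2}\|q''-A_hq''\|_T$. These bounds for $\delta_T$, together
with \eqref{eq:Qh} and \eqref{eq:Defect}, prove \eqref{eq:LhError}.
\end{proof}

Let $\tilde y_h\in V_h$ be defined by $\tilde y_h'=Q_h\psi-L_hq$. It belongs to
$K_h$ by Lemma~\ref{lem:Lh}. It agrees with $\bar y$ at the grid points because
$A_h\tilde y_h'=A_h\bar y'$.

\subsection{An Abstract Error Estimate}\label{subsec:Abstract}
We take $z_h=\tilde y_h-\bar y_h$ in \eqref{eq:ErrorVI} and find
\begin{align*}
 \|e\|_a^2&=a(e,\bar y-\tilde y_h)+a(e,\tilde y_h-\bar y_h)\\
 &\le\frac12\|e\|_a^2+\frac12\|\bar y-\tilde y_h\|_a^2
 +\int_{[-1,1]}(L_hq-q_h)\,d\mu.
\end{align*}
If $\mu$ has an atom at an endpoint, then $q=L_hq=0\le q_h$ at that point. The
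atoms can therefore be dropped. Using $q\rho=0$ and $A_hL_hq=A_hq$, we conclude
that
\begin{equation}\label{eq:Abstract}
 \|e\|_a^2\le\|\bar y-\tilde y_h\|_a^2+2(\zeta,\rho-A_h\rho)-2(A_hq_h,\rho),
\end{equation}
where $\zeta=L_hq-q_h-q$.

\subsection{Concrete Error Estimates}\label{subsec:Concrete}
Suppose first that $h\le\beta^{2/7}$. Then $h^2\le\sqrt\beta$, and
\eqref{eq:LhError} gives
\begin{equation}\label{eq:Est1}
 \|\bar y-\tilde y_h\|_a\le C(h^2+\sqrt\beta)\|(\bar y-\tilde y_h)''\|
 \le C\sqrt\beta\,h\Theta.
\end{equation}
Let $D$ be the union of the elements on which $\rho$ does not vanish almost
everywhere. Each of them contains an interior zero of $q\ge0$ and thus belongs
to $\cC_h$. By \eqref{eq:LhError}, \eqref{eq:Critical} and the relation
$q_h-q=Q_h\psi-\psi+e'$, we have
\begin{equation*}
 \|q'\|_D+\|(L_hq)'\|_D+\|q_h'\|_D\le C(\|e''\|+h\Theta).
\end{equation*}
The Poincar\'e inequality, \eqref{eq:Leak} and $\|\rho\|\le C$ now imply
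\begin{align}
 (\zeta,\rho-A_h\rho)&\le\|\zeta-A_h\zeta\|_D\|\rho-A_h\rho\|
   \le Ch(\|e''\|+h\Theta)\|\rho-A_h\rho\|,\label{eq:Est2}\\
 -(A_hq_h,\rho)&\le\|(A_hq_h)_-\|_D\|\rho\|
   \le C\sqrt\kappa\,h(\|e''\|+h\Theta).\label{eq:Est3}
\end{align}
We insert \eqref{eq:Est1}--\eqref{eq:Est3} into \eqref{eq:Abstract} and use
$\|e''\|\le\beta^{-1/2}\|e\|_a$. By Young's inequality,
\begin{equation}\label{eq:Master}
 \|e\|_a\le C\frac h{\sqrt\beta}
 \big(\sqrt\kappa+\|\rho-A_h\rho\|+\beta\Theta\big)
 \qquad\text{if }h\le\beta^{2/7}.
\end{equation}

\begin{theorem}\label{thm:Upper}
Under the assumptions in \eqref{eq:Data}, we have
\begin{alignat}{2}
 \|\bar y-\bar y_h\|_a&\le C\min(1,h/\sqrt\beta)&\qquad&
   \text{for every $k$ and $S$},\label{eq:Upper1}\\
 \|\bar y-\bar y_h\|_a&\le Ch\beta^{-3/14}&&
   \text{if {\rm(N)} holds and $h\le\beta^{2/7}$},\label{eq:Upper2}\\
 \|\bar y-\bar y_h\|_a&\le Ch^{1/4}&&
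   \text{if {\rm(P)} holds}.\label{eq:Upper3}
\end{alignat}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:Regularity} gives
$\|\rho-A_h\rho\|+\beta\Theta\le C(h+\beta^{2/7})$. Hence \eqref{eq:Upper1} and
\eqref{eq:Upper2} follow from \eqref{eq:Stability} and \eqref{eq:Master}. For
$h\le\beta^{2/7}$, the estimate \eqref{eq:Upper2} implies \eqref{eq:Upper3}.

It remains to treat $h>\beta^{2/7}$ under (P). The last term in
\eqref{eq:Abstract} is then nonpositive. Since $b\mapsto\sum_sw_s|b(s)|$ is a
norm on $P_{k-1}$, we have $\int_T|q_h|\,dx\le C\int_Tq_h\,dx$ on each element.
Thus $q$, $L_hq$ and $q_h$ are all bounded in $L_1(I)$. An inverse estimate and
\eqref{eq:qEst} give $\|\zeta\|\le C(h^{-1/2}+\beta^{-1/7})\le C\beta^{-1/7}$.
By \eqref{eq:rhoEst},
\begin{align*}
 (\zeta,\rho-A_h\rho)
 &\le\|\zeta\|_{L_1(I)}\|Y-A_hY\|_{L_\infty(I)}+\|\zeta\|\,\|r\|\\
 &\le C(h^{1/2}+\beta^{1/7})\le Ch^{1/2}.
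\end{align*}
Since $\bar y-\tilde y_h$ vanishes at the grid points,
\begin{equation*}
 \|\bar y-\tilde y_h\|^2
 \le h\sum_{T\in\cT_h}\|(\bar y-\tilde y_h)'\|_{L_1(T)}^2\le Ch.
\end{equation*}
Finally, \eqref{eq:qEst}, \eqref{eq:Qh} and \eqref{eq:LhStable} give
\begin{equation*}
 \beta\|(\bar y-\tilde y_h)''\|^2\le C\beta(1+\|q'\|^2)
 \le C\beta^{1/7}\le Ch^{1/2}.
\end{equation*}
The estimate \eqref{eq:Upper3} follows from \eqref{eq:Abstract}.
\end{proof}

Smoother $f$ and $\psi$ yield another half power of $h$. No assumption on the
structure of the active set is needed.

\begin{theorem}\label{thm:Smooth}
Assume \eqref{eq:Data}, \eqref{eq:Smooth} and {\rm(N)}. Then
\begin{equation*}
 \|\bar y-\bar y_h\|_a\le Ch^{3/2}\beta^{-5/14}
 \qquad\text{for }h\le\beta^{2/7},
\end{equation*}
where $C$ also depends on bounds for $\|f\|_{H^2(I)}$ and $\|\psi\|_{H^3(I)}$.
\end{theorem}

\begin{proof}
We now have $\|G\|_{H^1(I)}\le C$, and $q'(\pm1)=0$ by \eqref{eq:Boundary}.
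Let $U$ be a component of the open set $\{q'\ne0\}$. On $U$ we have $q>0$ and
hence $G=\beta q''$. Since $q'$ vanishes at both ends of $U$, the function $G$
has mean zero on $U$ and vanishes somewhere in $U$. Therefore
$\|G\|_{L_\infty(U)}^2\le2\beta\|q''\|_U\|G'\|_U$. Summation and
\eqref{eq:qEst} give
\begin{equation}\label{eq:Jumps}
 \sum_U\|G\|_{L_\infty(U)}^2\le2\beta\|q''\|\,\|G'\|\le C\beta^{2/7}.
\end{equation}

An element $T\notin\cC_h$ lies in one component, so that
$\beta\|q''-A_hq''\|_T\le h\|G'\|_T$. If $T\in\cC_h$, then either $q'=0$ on
$T$, or $T$ contains an endpoint of some $U$. In the latter case
\eqref{eq:Alternative} implies
\begin{equation*}
 \beta\|q''\|_T\le\|G\|_T\le h^{1/2}\|G\|_{L_\infty(U)}+h\|G'\|_T.
\end{equation*}
Each $U$ occurs in this way for at most four elements. It follows from
\eqref{eq:Theta} and \eqref{eq:Jumps} that
\begin{equation*}
 \beta^2\Theta^2\le C(h\beta^{2/7}+h^2)\le Ch\beta^{2/7}.
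\end{equation*}
We also have $\|\rho-A_h\rho\|\le Ch+\beta\Theta$ by \eqref{eq:KKT2}. The
theorem now follows from \eqref{eq:Master} with $\kappa=0$.
\end{proof}

\section{Lower Bounds}\label{sec:Lower}
In Sections~\ref{subsec:Exact} and~\ref{subsec:Limit} we assume that (N) fails,
i.e., $\kappa>0$. There the functions $y_d$, $f$ and $\psi$ are fixed. Constants
may depend on them and on fixed test functions, but not on $h$ or $\beta$.

\subsection{The Exact Order of the Error}\label{subsec:Exact}
We first show that every nonnegative function in $H^1(I)$ is a weak limit of
functions in $W_h$ that are nonpositive at all the constraint points.

\begin{lemma}\label{lem:Bh}
Let $\kappa>0$ and let $v\in H^1(I)$ be nonnegative. For small $h$ there exists
$B_hv\in W_h$ such that $B_hv\le0$ on $S_h$, $\int_IB_hv\,dx=\int_Iv\,dx$ and,
as $h\to0$,
\begin{equation*}
 B_hv\rightharpoonup v\ \text{ in }L_2(I),\qquad
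 \sqrt\kappa\,h\|(B_hv)'\|\to\|v\|.
\end{equation*}
If $v$ has compact support in $I$, then $(B_hv)(\pm1)=0$ for small $h$.
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Let $b_h$ be the function that equals the affine copy of
$b_*$ on each element. Let $M_h$ be the continuous piecewise linear function
with the value $\max_{T\ni x}v_T$ at each grid point $x$. Then $M_h\ge A_hv$.
The means on adjacent elements $T$ and $T'$ differ by at most
$Ch^{1/2}\|v'\|_{T\cup T'}$, and so
\begin{equation}\label{eq:Mh}
 \|M_h-A_hv\|+h\|M_h'\|\le Ch\|v'\|.
\end{equation}
The function
\begin{equation*}
 v_h=(A_hv)b_h+b_*(0)(M_h-A_hv)
\end{equation*}
has the value $b_*(0)M_h(x)$ on both sides of a grid point $x$. Hence
$v_h\in W_h$. Both terms are nonpositive on $S_h$, since $0\in S$.

The first term is bounded in $L_2(I)$ and has the same element means as $v$, so
it converges weakly to $v$. Its elementwise derivative has the norm
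$\|A_hv\|/(\sqrt\kappa\,h)$. In view of \eqref{eq:Mh}, we obtain
$v_h\rightharpoonup v$ and $\sqrt\kappa\,h\|v_h'\|\to\|v\|$. We can now take
$B_hv=\theta_hv_h$, where $\theta_h=\int_Iv\,dx/\int_Iv_h\,dx$ tends to $1$.
\end{proof}

\begin{theorem}\label{thm:Lower}
Assume \eqref{eq:Data}, let {\rm(N)} fail, and let $y_d\notin\overline K$.
There are positive constants $c$, $C$ and $\epsilon$ such that, for
$h,\beta\le\epsilon$,
\begin{equation}\label{eq:TwoSided}
 c\min(1,h/\sqrt\beta)\le\|\bar y-\bar y_h\|_a\le C\min(1,h/\sqrt\beta).
\end{equation}
If also $h\le\epsilon\sqrt\beta$, then
\begin{equation}\label{eq:Control}
 c\,h/\beta\le\|\bar u-\bar u_h\|\le C\,h/\beta.
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:Upper1}. Since $y_d\ne y^\infty$, there
is a $\varphi\in C_c^\infty(I)$ with $(y_d-y^\infty,\varphi)=2$. We define
$z_h\in V_h$ by
\begin{equation*}
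 z_h'=B_h\big((\varphi')_+\big)-L_h\big((\varphi')_-\big),
\end{equation*}
which is possible because the right-hand side has integral zero. By
Lemmas~\ref{lem:Lh} and~\ref{lem:Bh}, we have $z_h'\le0$ on $S_h$, and so
$\bar y_h+z_h\in K_h$. We also have $z_h'\rightharpoonup\varphi'$ and hence
$z_h\to\varphi$ in $L_2(I)$. For small $h$,
\begin{equation*}
 \|z_h\|+\|z_h'\|+h\|z_h''\|\le C\quad\text{and}\quad z_h'(\pm1)=0.
\end{equation*}
It follows from \eqref{eq:rhoEst} and \eqref{eq:ExactLimit} that
\begin{equation*}
 \int_{[-1,1]}z_h'\,d\mu=(Y+r,z_h')=(y_d-\bar y,z_h)+(r,z_h')\longrightarrow2
\end{equation*}
as $h$ and $\beta$ tend to zero independently. Thus \eqref{eq:ErrorVI} gives,
for all small $h$ and $\beta$,
\begin{equation}\label{eq:Key}
 1\le-a(e,z_h)\le C\Big(\|e\|+\frac\beta h\|e''\|\Big)
 \le C\Big(1+\frac{\sqrt\beta}h\Big)\|e\|_a.
\end{equation}
This proves \eqref{eq:TwoSided}. If $h\le\epsilon\sqrt\beta$, then
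$\|e\|\le C\epsilon$ by \eqref{eq:Upper1}. For small $\epsilon$ this term can
be absorbed into the left-hand side of \eqref{eq:Key}, and we obtain
\eqref{eq:Control}.
\end{proof}

\begin{remark}\rm
Since $\|\bar u\|\le C\beta^{-3/7}$ by \eqref{eq:qEst}, the estimate
\eqref{eq:Control} shows that the relative error in the control tends to
infinity as $\beta\to0$ if $h$ is comparable to a small fixed multiple of
$\sqrt\beta$.
\end{remark}

\subsection{The Limit Problem}\label{subsec:Limit}
For $0\le\gamma<\infty$ we introduce the penalized functional
\begin{equation*}
 J^\gamma(y)=\frac12\|y-y_d\|^2+\frac\gamma2\|(y'-\psi)_+\|^2,\qquad
 j^\gamma=\inf_{y\in H^1_0(I)}J^\gamma(y).
\end{equation*}
The infimum need not be attained in $H^1_0(I)$, because steep descents are not
penalized. However, by convexity,
\begin{equation*}
 \tfrac14\|y-z\|^2\le J^\gamma(y)+J^\gamma(z)-2j^\gamma
 \qquad\forall\,y,z\in H^1_0(I).
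\end{equation*}
All minimizing sequences therefore converge in $L_2(I)$ to the same function
$y^\gamma$, which we call the solution of the penalized problem. In particular,
$y^0=y_d$.

\begin{theorem}\label{thm:Limit}
Assume \eqref{eq:Data} and let {\rm(N)} fail. If $h\to0$ and
$\beta/(\kappa h^2)\to\gamma\in[0,\infty)$, then
\begin{equation*}
 \bar y_h\to y^\gamma\quad\text{and}\quad\bar y\to y^\infty
 \qquad\text{in }L_2(I).
\end{equation*}
If $y_d\notin\overline K$, then $y^\gamma\notin\overline K$, and so the two
limits are different.
\end{theorem}

\begin{proof}
The convergence of $\bar y$ is \eqref{eq:ExactLimit}. Given
$\varphi\in C_c^\infty(I)$, we define $z_h\in V_h$ by
\begin{equation*}
 z_h'=Q_h\psi+B_h\big((\varphi'-\psi)_+\big)-L_h\big((\varphi'-\psi)_-\big).
\end{equation*}
The right-hand side again has integral zero. Lemmas~\ref{lem:Lh}
and~\ref{lem:Bh} show that $z_h\in K_h$, $z_h\to\varphi$ in $L_2(I)$ and
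\begin{equation*}
 \beta\|z_h''+f\|^2\to\gamma\|(\varphi'-\psi)_+\|^2.
\end{equation*}
Hence $J(\bar y_h)\le J(z_h)\to J^\gamma(\varphi)$. Since $C_c^\infty(I)$ is
dense in $H^1_0(I)$,
\begin{equation}\label{eq:Limsup}
 \limsup J(\bar y_h)\le j^\gamma.
\end{equation}
If $\gamma=0$, then $j^\gamma=0$ and \eqref{eq:Limsup} gives $\bar y_h\to y_d$.

Let $\gamma>0$, and let $\hat y_h\in H^1_0(I)$ be the piecewise linear
interpolant of $\bar y_h$. By \eqref{eq:Stability} we have
$h\|\bar y_h''\|\le C$, and hence $\|\hat y_h-\bar y_h\|\le Ch$. From
$\hat y_h'-A_h\psi=-A_hq_h$, $q_h'=\bar u_h+f+(Q_h\psi)'$ and \eqref{eq:Leak}
we find
\begin{equation*}
 \|(\hat y_h'-\psi)_+\|\le\sqrt\kappa\,h\|\bar u_h\|+Ch.
\end{equation*}
Since $\gamma\kappa h^2/\beta\to1$, it follows that
$J^\gamma(\hat y_h)\le J(\bar y_h)+o(1)$. By \eqref{eq:Limsup}, the functions
$\hat y_h$ form a minimizing sequence. Thus $\hat y_h$ and $\bar y_h$ converge
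to $y^\gamma$.

Finally, let $y_d\notin\overline K$, and choose $\varphi\in C_c^\infty(I)$ with
$(y_d-y^\infty,\varphi)>0$. We evaluate $J^\gamma$ at $y+t\varphi$, where
$y\in K$ tends to $y^\infty$ in $L_2(I)$. For small $t>0$ this gives
\begin{equation*}
 \|y^\gamma-y_d\|^2\le2j^\gamma
 \le\|y^\infty+t\varphi-y_d\|^2+\gamma t^2\|\varphi'\|^2<\|y^\infty-y_d\|^2.
\end{equation*}
So $y^\gamma$ is closer to $y_d$ than any element of $\overline K$.
\end{proof}

\begin{example}\label{ex:Linear}\rm
Let $f=0$, $\psi=1$ and $y_d(x)=2x$. For $\gamma>0$ we claim that $y^\gamma$ is
the function
\begin{equation*}
 w(x)=2x-\sqrt\gamma\,\frac{\sinh(x/\sqrt\gamma)}{\cosh(1/\sqrt\gamma)}.
\end{equation*}
Indeed, $w'\ge1$, $w'(\pm1)=1$ and $\gamma w''=w-y_d$, so that $w$ minimizes
the convex functional $J^\gamma$ over $H^1(I)$. Since $w(-1)<0<w(1)$, the
functions $w_n=\max\{-n(1+x),\min\{w,n(1-x)\}\}$ belong to $H^1_0(I)$. They
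converge to $w$ in $L_2(I)$, and $J^\gamma(w_n)\to J^\gamma(w)$.

For the method in \cite{BSW2} with $\beta=h^2/100$, we have $\gamma=0.12$. The
discrete states satisfy $\bar y_h'\le1$ at every grid point, and yet they
converge to a function whose slope at the origin is about $1.89$.
\end{example}

\subsection{A Barrier for All Degrees and Constraint Points}
\label{subsec:Barrier}
We return to arbitrary $k$ and $S$, and take $f=0$ and $\psi=1$. These data
satisfy \eqref{eq:Smooth}. Given $h\le\beta^{2/7}$, let $\ell=\beta^{2/7}/2$,
and let $\xi=1-h/2$ be the midpoint of the last element. We define
\begin{equation*}
 g(t)=\begin{cases}\frac{15}8t^2(t+2)^2&\quad-2\le t\le0,\\[2pt]
 0&\quad\text{otherwise},\end{cases}
 \qquad q(x)=\frac1\ell\,g\Big(\frac{x-\xi}\ell\Big).
\end{equation*}
The function $q\in H^2(I)$ is nonnegative, has compact support in $I$, and has
integral $2$. Hence $\bar y(x)=\int_{-1}^x(1-q)\,dt$ belongs to $K$, and
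$|\bar y|\le2$.

Let $G=\beta q''$ on $(\xi-2\ell,\xi)$ and $G=15\beta\ell^{-3}$ elsewhere.
Since $g''(-2+)=g''(0-)=15$, we have $G\in H^1(I)$ and
\begin{equation*}
 \|G'\|=\beta\ell^{-7/2}\|g'''\|_{(-2,0)}=2^{7/2}\cdot45\sqrt{2/3}<416.
\end{equation*}
We take $y_d=\bar y-G'$, so that $\|y_d\|\le420$. The function
$\rho=G-\beta q''$ is nonnegative and satisfies $q\rho=0$. For $y\in K$ and
$z=y-\bar y$, we have $z'\le q$ and therefore
\begin{equation*}
 a(\bar y,z)-(y_d,z)=-\beta(q',z'')+(G',z)=-(\rho,z')\ge0.
\end{equation*}
Thus $\bar y$ is indeed the solution of \eqref{eq:OCP}.

On the last element we have $\bar y''(\xi+hs)=-h\ell^{-3}g_\tau(s)$ for
$|s|\le\frac12$, where $\tau=h/\ell\in(0,2]$ and
\begin{equation*}
 g_\tau(s)=\tfrac{15}2\min(s,0)(\tau s+1)(\tau s+2).
\end{equation*}
None of the functions $g_\tau$, $0\le\tau\le2$, is a polynomial on
$(-\frac12,\frac12)$. By compactness, their $L_2$ distances from $P_{k-2}$ have
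a positive lower bound. Consequently
$\|(\bar y-y_h)''\|\ge ch^{3/2}\ell^{-3}$ for all $y_h\in V_h$, and we have
proved the following result.

\begin{theorem}\label{thm:Barrier}
Let $f=0$ and $\psi=1$. For all $0<\beta\le1$ and $h\le\beta^{2/7}$ there is a
desired state with $\|y_d\|\le420$ such that
\begin{equation*}
 \inf_{y_h\in V_h}\|\bar y-y_h\|_a\ge c\,h^{3/2}\beta^{-5/14},
\end{equation*}
where $c>0$ depends only on $k$.
\end{theorem}

\begin{remark}\rm
In this example $\|q^{(j)}\|=\ell^{-j-1/2}\|g^{(j)}\|_{(-2,0)}$ for $j=0,1,2$.
Hence all three exponents in \eqref{eq:qEst} are sharp.
\end{remark}

\subsection{Uniform Convergence}\label{subsec:Uniform}
For $f=0$ and $\psi=1$ we define
\begin{equation*}
 \cE(h)=\sup\big\{\|\bar y-\bar y_h\|_a:\ 0<\beta\le1,\ \|y_d\|\le420\big\}.
\end{equation*}

\begin{theorem}\label{thm:Uniform}
If {\rm(P)} holds, then $ch^{1/4}\le\cE(h)\le Ch^{1/4}$, with positive
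constants that depend only on $k$ and $S$. If {\rm(P)} fails, then
$\liminf_{h\to0}\cE(h)>0$.
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{eq:Upper3} and
Theorem~\ref{thm:Barrier} with $\beta=h^{7/2}$. If (N) fails, the second
assertion follows from Theorem~\ref{thm:Lower} with $y_d=2x$ and $\beta=h^2$.

Suppose that (N) holds and (P) fails. We claim that there is a nonzero
$b\in P_{k-1}$ with $b\le0$ on $S$ and $\int_0^1b\,dt\ge0$. If $S$ has fewer
than $k$ points, we can take a polynomial that vanishes on $S$. Otherwise the
range of the map
\begin{equation*}
 b\mapsto\Big((-b(s))_{s\in S},\ \int_0^1b\,dt\Big)
\end{equation*}
is not orthogonal to any vector with positive entries. By Stiemke's lemma
\cite[Chapter~7]{Schrijver} it contains a nonzero nonnegative vector, which
proves the claim. Condition (N) then forces $\int_0^1b\,dt=0$.

Let $z_h\in V_h$ be the function whose derivative is given alternately by
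$b(t)$ and $b(1-t)$ on successive elements. Then $z_h'\le0$ on $S_h$, $z_h$
vanishes at the grid points, and its integrals over adjacent elements cancel.
We take $y_d=z_h/\|z_h\|$ and $\beta=h^4$. By scaling,
$\|y_d\|_{L_\infty(I)}\le C$, and so $|\int_{-1}^xy_d\,dt|\le Ch$ on $I$. Since
$0\in K$ and $\|\bar y'\|_{L_1(I)}\le4$, the optimality of $\bar y$ gives
\begin{equation*}
 \|\bar y\|_a^2\le(y_d,\bar y)\le Ch.
\end{equation*}
On the other hand, \eqref{eq:DVI} and an inverse estimate give
\begin{equation*}
 \|z_h\|=(y_d,z_h)\le a(\bar y_h,z_h)\le C\|\bar y_h\|_a\|z_h\|.
\end{equation*}
Hence $\|\bar y-\bar y_h\|_a\ge c-Ch^{1/2}$.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusions}
For small $\beta$ and $y_d\notin\overline K$, constraints at the grid points
alone give a small energy error exactly when $h/\sqrt\beta$ is small. Adding
the midpoints removes this restriction for cubic elements. We finish by showing
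that the restriction is also present for the higher dimensional problem
proposed in \cite[Section~5]{BSW2}.

Let $\O\subset\R^d$ $(d=1,2,3)$ be a bounded convex polytope, and let
$\bm\Psi\ge\bm0$ be a continuous vector field on $\bar\O$. From now on
$\|\cdot\|$ is the norm of $L_2(\O)$ and
$\|y\|_a^2=\|y\|^2+\beta\|\Delta y\|^2$. The state $\bar y$ minimizes
\begin{equation*}
 J(y)=\frac12\big(\|y-y_d\|^2+\beta\|\Delta y\|^2\big)
\end{equation*}
over $y\in H^2(\O)\cap H^1_0(\O)$ with $\nabla y\le\bm\Psi$ almost everywhere.
The discrete state $\bar y_h$ minimizes $J$ over a finite element space
$V_h\subset H^2(\O)\cap H^1_0(\O)$ under the constraint
$\nabla y_h\le\bm\Psi$ at the vertices.

We assume that for every $\varphi\in C_c^\infty(\O)$ there are $z_h\in V_h$
such that
\begin{equation}\label{eq:Flat}
 \nabla z_h=\bm0\text{ at the vertices},\qquad
 \|z_h-\varphi\|\to0,\qquad\|\Delta z_h\|\le C_\varphi h^{-1}.
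\end{equation}
This holds for the cubic Hermite $(d=1)$, Bogner--Fox--Schmit,
Hsieh--Clough--Tocher and Argyris elements on quasi-uniform meshes
(cf.\ \cite{Ciarlet}), and for tricubic Hermite elements on boxes. We give
$z_h$ the values of $\varphi$ at the vertices and set all its derivative
degrees of freedom to zero. On each element, $z_h$ then differs from a value of
$\varphi$ by a combination of nodal basis functions with coefficients of size
$O(h)$. These basis functions are $O(1)$ and their second derivatives are
$O(h^{-2})$, which gives \eqref{eq:Flat}.

\begin{theorem}\label{thm:Higher}
Assume \eqref{eq:Flat} and $\bm\Psi\ge\bm0$.
\begin{itemize}
\item[(a)] If $h\to0$ and $\beta/h^2\to0$, then $\bar y_h\to y_d$ in $L_2(\O)$
 for every $y_d\in L_2(\O)$.
\item[(b)] Suppose that $\Psi_1=0$ on a ball $B\subset\O$ and
 $y_d=-\partial_1\eta$, where $\eta\in C_c^\infty(B)$ is nonnegative and not
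 identically zero. Then $\bar y=0$ for every $\beta$. Nevertheless, for all
 small $h$ and all $\beta>0$,
 \begin{equation*}
  \|\bar y_h\|_a\ge c\min(1,h/\sqrt\beta)\quad\text{and}\quad
  \|\bar y_h\|\ge c\min(1,h^2/\beta).
 \end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
The functions in \eqref{eq:Flat} satisfy the discrete constraint. In case (a)
we therefore have $\limsup J(\bar y_h)\le\frac12\|\varphi-y_d\|^2$ for every
$\varphi\in C_c^\infty(\O)$, and hence $J(\bar y_h)\to0$.

In case (b), every feasible $y$ satisfies $(y_d,y)=(\eta,\partial_1y)\le0$, so
$\bar y=0$. We take $\varphi=y_d$ in \eqref{eq:Flat}. Since $\bar y_h+z_h$
satisfies the discrete constraint, we have, for small $h$,
\begin{equation*}
 \tfrac12\|y_d\|^2\le(y_d,z_h)\le a(\bar y_h,z_h)
 \le C(1+\sqrt\beta/h)\|\bar y_h\|_a.
\end{equation*}
This is the first bound. The second follows from
$\|\bar y_h\|_a^2\le(y_d,\bar y_h)\le\|y_d\|\,\|\bar y_h\|$, which holds
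because $0$ satisfies the discrete constraint.
\end{proof}

For $d=2,3$ we have not proved matching upper bounds. Nor do we know which sets
of constraint points lead to convergence that is uniform in $\beta$.

\end{document}
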